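# Friendly Perturbations Reach the Bayes Optimum Where SAM Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Friendly Sharpness-Aware Minimization (F-SAM) perturbs the weights along the minibatch gradient noise and discards the full gradient. Experiments favor this choice, but its original analysis gives only the same training convergence rate as SAM. We prove that the choice is statistically optimal for high-dimensional classifiers on fixed, possibly non-Gaussian features. At the right radius, the friendly perturbation moves each example in the minibatch toward its leave-one-out prediction. With $K$ ascent steps, F-SAM therefore reaches the Bayesian posterior mean up to an error exponentially small in $K$, and its test loss approaches the minimum over all learning algorithms. We then prove that the full gradient component destroys this property once the batch is large. In an imbalanced probit model, every stationary point of SGD, SAM, full-gradient SAM and different-batch SAM is strictly suboptimal, for every radius and weight decay. With $n=\alpha d$ examples and very noisy labels, these methods obtain only an $O(\alpha)$ fraction of the attainable reduction in test loss. Single-step F-SAM obtains a $1-O(\alpha)$ fraction.

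## 1. Introduction

Sharpness-Aware Minimization (SAM) [1] evaluates each minibatch gradient at adversarially perturbed weights. Li et al. [2] split the perturbation into a full gradient component and a batch-specific noise component, and tested them separately. Perturbing along the full gradient (SAM-full), or along the gradient of another batch (SAM-db), gave little or no benefit. Keeping only the noise, as F-SAM does, improved on SAM, and the improvement grew with the batch size.

These findings raise two questions. What does the noise component compute that helps on test data? And why should the full gradient interfere with it?

We answer both for classifiers trained on fixed features, when the sample size is at most proportional to the effective dimension. In this regime each training example pulls its own logit toward its label by a constant amount. The noise component undoes that pull, for all examples in the minibatch at once. The full gradient instead spends the perturbation on the direction that all examples share, and holds the weight in that direction at its overfitted value.

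Our contributions are the following.

- **Optimality.** F-SAM with repeated ascent converges to the posterior mean and attains the Bayes-optimal test loss (Theorem 1). The result covers probit, logistic and multiclass softmax likelihoods.
- **Separation.** At large batch sizes, SGD, SAM, SAM-full and SAM-db all miss the optimum, however their radius and weight decay are tuned. In a noisy regime they need at least order $\sqrt{nd}$ examples to match single-step F-SAM with $n$ examples (Theorem 2).
- **Batch size.** If the shared feature component has squared norm $s$, SAM loses its benefit at batch size of order $1/s$. Single-step F-SAM keeps its benefit at batch sizes $1\ll m\ll\min(n,1/s^2)$.

## 2. Related Work

**Understanding SAM.** The advantage of small perturbation batches, known as $m$-sharpness, was observed in [1] and studied in [3]. Its implicit regularizer has been related to the Hessian trace [4] and to the gradient noise variance [5]. Chen et al. [6] separate SAM from SGD in a signal-plus-noise model, and Baek et al. [7] analyze per-example SAM under label noise. SAM has also been interpreted as a relaxation or approximation of variational Bayes [8, 9], but those interpretations do not bound its distance from the exact posterior mean. We know of no earlier proof that F-SAM generalizes better than SAM, or that a SAM variant attains the Bayes risk when sample size and dimension are proportional.

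**Bayes-Optimal Learning in High Dimension.** The relation between posterior means and leave-one-out predictions in Lemma 1 is a form of the cavity, or TAP, equations [10, 11]. Rigorous results for designs with independent entries include [12, 13]. Building on Bean et al. [14], Advani and Ganguli [15] argued that the inverse Moreau envelope of a smoothed log-likelihood is an optimal loss. Aubin et al. [16] proved optimality of such a designed loss for Gaussian inputs. These are the closest works. Our starting observation is that an inverse Moreau envelope is a per-example sharpness-aware loss. We must then show that one shared minibatch perturbation realizes it, and determine when the full gradient prevents this.

To treat dependent, non-Gaussian features, we prove Lemma 1 by the second-order Poincaré method of Chatterjee [17], using the Langevin semigroup [18]. The distortion of training logits under class imbalance, which drives Theorem 2, is studied for unperturbed training in [19].

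## 3. Preliminaries

**Model.** The sample is $S=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^d$ and labels in a fixed finite set. The dimension $d$ depends on $n$. A classifier $\theta=(w,w_0)\in\mathbb R^{q\times(d+1)}$ has logits
$$z_\theta(x)=\theta\tilde x=wx+b,\qquad \tilde x=(x,\sqrt s),\qquad b=\sqrt s\,w_0 .$$
The constant coordinate is the feature component shared by all examples, and $s\in[1/n,1]$ is its strength. As usual, weight decay applies to $w$ only.

**Assumptions.**

**Assumption 1 (Likelihood).** The function $u(z,y)=-\log p(y|z)$ is $C^3$ in $z\in\mathbb R^q$. It satisfies $0\prec\nabla^2u\preceq\beta I$ and has bounded third derivatives.

**Assumption 2 (Features).** The $x_i$ are i.i.d., $\|x\|=1$, and $\mathbb Ee^{\langle v,x\rangle}\le e^{\Lambda\|v\|^2/2n}$ for all $v$. Also, $\sup_{\|A\|_{\rm op}\le1}\operatorname{Var}(x^\top Ax)\to0$.

**Assumption 3 (Labels).** Labels are drawn from $p(\cdot|w^*x+b^*)$. The entries of $w^*$ are i.i.d. $N(0,\tau^2)$ and independent of the features, and $b^*$ is fixed. Either $q=1$, or $p$ is the softmax on $q+1$ classes with sum-zero logits and $b^*=0$.

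Assumption 2 holds for every centered, unit-norm, $O(1)$-Lipschitz image of a uniform point on a sphere of dimension $\Omega(n)$. The feature map may thus be a frozen network. Small $\tau$ means very noisy labels.

**Loss and Bayes risk.** Let $\bar w=\mathbb E[w^*|S]$, and let $\bar\theta$ have weights $\bar w$ and bias $b^*$. For a fresh example $(x,y)$ and $Z\sim N(0,I_q)$, define
$$V=\tfrac1q\,\mathbb E\|(w^*-\bar w)x\|^2,\qquad p_V(y|z)=\mathbb E\,p(y|z+\sqrt VZ),\qquad \ell=-\log p_V .$$
The number $V\in(0,\tau^2]$ is deterministic. We train with $\ell$, and $L_{\mathcal B}$ denotes its average over a batch $\mathcal B$. For the probit likelihood, $\ell(z,y)=-\log\Phi(yz/\sqrt{1+V})$ is the ordinary probit loss up to a rescaling of the weights. Put
$$R(\theta)=\mathbb E[\ell(z_\theta(x),y)|S],\qquad R^*=\mathbb E[-\log\mathbb P(y|x,S)\,|S],\qquad \mathcal E=R-R^* .$$
No learning algorithm has conditional expected test loss below $R^*$, even if it knows $p$, $\tau$ and $b^*$.

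**Notation.** Unless stated otherwise, batches are uniform $m$-subsets of $[n]$. For an array $a=(a_i)$, write $|a|^2=\frac1n\sum_i\|a_i\|^2$ and $|a|_{\mathcal B}^2=\frac1m\sum_{i\in\mathcal B}\|a_i\|^2$. Inner products of arrays are normalized in the same way. We write $\operatorname{avg}a$ for the mean and $\nabla\ell(a)$ for the array $(\nabla\ell(a_i,y_i))_i$. Parameters carry the Frobenius norm.

A term $o(1)$ tends to zero in probability as $n\to\infty$, with $\tau$ and $K$ fixed. Constants $c,C$ depend only on $p$, $b^*$ and upper bounds for $\Lambda$ and $\tau$.

## 4. Effect of the Noise Component

### 4.1 Algorithmic Steps

Let $\Omega\sim N(b^*,(\tau^2-V)I)$, $Y\sim p_V(\cdot|\Omega)$ and $\mathcal I=\mathbb E\|\nabla\ell(\Omega,Y)\|^2$. The weight decay $\nu$, radius $\rho$ and auxiliary constants are
$$\nu=\frac1{n\tau^2},\quad \rho=r\sqrt m,\quad r=V\sqrt{\mathcal I},\quad \kappa=\frac{2V(1+\beta V)}{1+2\beta V},\quad \chi=\frac{2\beta V}{1+2\beta V}<1 .$$
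Let $\Pi_\rho$ be the projection onto the ball of radius $\rho$. For a sufficiently large constant $M$, let $\Pi_\Theta$ be the projection onto the convex set
$$\Theta=\Big\{\theta:\ \|w\|\le M\sqrt n,\ \ \|b\|\le M,\ \ \tfrac1n\textstyle\sum_i\|z_\theta(x_i)\|^4\le M^4\Big\}.$$

> **Algorithm 1 (F-SAM with $K$ ascent steps).** Start from $\theta_0=0$. For $t=0,\dots,T-1$:
>
> 1. Draw $\mathcal B$ and set $\epsilon^0_{\mathcal B}=0$.
> 2. For $k=0,\dots,K-1$, compute $g^k_{\mathcal B}=\nabla L_{\mathcal B}(\theta_t+\epsilon^k_{\mathcal B})$ and set $\epsilon^{k+1}_{\mathcal B}=\Pi_\rho\big(m\kappa\,(g^k_{\mathcal B}-\mathbf m^k_t)\big)$.
> 3. Set $\theta_{t+1}=\Pi_\Theta\big(\theta_t-\gamma[\nabla L_{\mathcal B}(\theta_t+\epsilon^K_{\mathcal B})+\nu(w_t,0)]\big)$.
>
> Return $\hat\theta=\frac1T\sum_{t<T}\theta_t$.

The centering vector is either the exact mean $\mathbf m^k_t=\mathbb E_{\mathcal B}g^k_{\mathcal B}$, or the moving average $\mathbf m^k_t=\lambda\mathbf m^k_{t-1}+(1-\lambda)g^k_{\mathcal B}$ started at zero. Note that $\Pi_\rho(m\kappa v)=\rho v/\max(\|v\|,\rho/(m\kappa))$. So $K=1$ with the moving average is the algorithm of [2] at their setting $\sigma=1$, with a floor on the normalizer, a projection and iterate averaging.

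We use the batch condition
$$(1+ms)^{K-1}\xi\to0,\qquad \xi=\sqrt{\tfrac mn\log\tfrac{en}m}+m^{-1/4}+s\sqrt m. \tag{1}$$
For $K=1$, it says $1\ll m\ll\min(n,s^{-2})$. It holds for every fixed $K$ if, for example, $m=n^a$ with $0<a<1$ and $ms\le\log n$.

### 4.2 A Leave-One-Out Perspective

Let $\bar w_{-i}$ be the posterior mean without example $i$. Put $\bar z_i=\bar wx_i+b^*$ and $\omega_i=\bar w_{-i}x_i+b^*$.

**Lemma 1.** *There is an array $\bar g$ with $\bar w=-\tau^2\sum_i\bar g_ix_i^\top$ such that:*

- *(a) $\bar g_i-\nabla\ell(\omega_i,y_i)\to0$ and $\omega_i-\bar z_i-V\bar g_i\to0$ in every $L^p$ with $p<\infty$, uniformly in $i$.*
- *(b) $\frac1n\sum_if(\omega_i,y_i)=\mathbb Ef(\Omega,Y)+o(1)$ for every continuous $f$ of polynomial growth.*
- *(c) For a fresh $x$, $\mathbb P(y|x,S)=p_V(y|z_{\bar\theta}(x))+o(1)$.*

The proof is in Appendix A2. The lemma says that at the posterior mean, weight decay balances the gradients evaluated at the leave-one-out logits. It also says that those logits are reached by ascending each example's own loss.

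The next lemma shows that F-SAM performs this ascent. For an array of logits $z$, define
$$\delta^0(z)=0,\qquad \delta^{k+1}(z)=\Pi_r\big(\kappa\nabla\ell(z+\delta^k(z))\big), \tag{2}$$
where $\Pi_r$ projects onto $\{|a|\le r\}$.

**Lemma 2.** *Use exact centering at $\theta$. Put $z_i=z_\theta(x_i)$, and $\hat\delta^k_i=\epsilon^k_{\mathcal B}\tilde x_i$ for $i\in\mathcal B$. With probability tending to one, for all $\theta\in\Theta$,*
$$\big(\mathbb E_{\mathcal B}|\hat\delta^K-\delta^K(z)|_{\mathcal B}^2\big)^{1/2}\le C_K(1+ms)^{K-1}\xi .$$
*If $ms\to0$ and $\xi\to0$, the left side also tends to zero uniformly without centering.*

The proof is in Appendix A3.

### 4.3 Convergence Analysis

Let $D(\theta)^2=\|w-\bar w\|^2/n+\|b-b^*\|^2$.

**Theorem 1.** *Suppose Assumptions 1–3 and (1) hold. Run Algorithm 1 with exact centering, $\gamma(s+1/m)\to0$ and $\gamma T/n\to\infty$. Then*
$$\mathbb E\big[D(\hat\theta)^2+\mathcal E(\hat\theta)\,\big|\,S\big]\le CV^2\chi^{2K}+o(1).$$
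*The same bound holds with the moving average if $\lambda=1-\gamma^{2/3}$ and $\gamma\le n^{-C_K}$. It holds without centering if $ms\to0$.*

The proof is in Appendix A4. If (1) holds for every fixed $K$, a diagonal argument gives $K_n\to\infty$ for which $D(\hat\theta)\to0$ and $\mathcal E(\hat\theta)\to0$. **F-SAM is then Bayes-optimal.** By Pinsker's inequality, its classification error is asymptotically optimal too. Since $V\le\tau^2$, a single ascent step already gives excess loss at most $C\tau^8+o(1)$.

## 5. Effect of the Full Gradient Component

In this section $p(y|z)=\Phi(yz)$, the classes are imbalanced ($b^*\ne0$), and $x$ is uniform on the unit sphere. We fix $\alpha=n/d$ and assume $ms\to\infty$.

An *uncentered method* uses the perturbation $\epsilon=\Pi_{\rho'}(\kappa'\nabla L_{\mathcal B'}(\theta))$. Here $\rho'\ge0$ and $\kappa'\in[0,\infty]$ are arbitrary, and $\kappa'=\infty$ means exact normalization. The batch $\mathcal B'$ is uniform of any size at least $m$, and may be coupled to $\mathcal B$ in any way. This class contains SGD, SAM, SAM-full, SAM-db and the enlarged-batch variant in [2].

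A *stationary point* solves $\mathbb E\nabla L_{\mathcal B}(\theta+\epsilon)+\nu'(w,0)=0$ for some weight decay $\nu'>0$. Changing the temperature of the probit loss only rescales $\theta$ and these hyperparameters, so all temperatures are covered.

**Lemma 3.** *Let $\mu(\theta)=\frac1n\sum_i\ell'(z_\theta(x_i),y_i)$, and fix $M'$. Then $\mu(\theta)=o(1)$, uniformly over all uncentered methods and all their stationary points with $\|w\|\le M'\sqrt n$ and $|b|\le M'$.*

The proof is in Appendix A5. The full gradient thus forces the *unperturbed* training residuals to average to zero, as in ordinary training. The Bayes predictor balances the *leave-one-out* residuals instead, and the two conditions conflict.

To measure the cost, let $H$ be the entropy of the label, which is the best loss achievable without features. Define the gain $G(\theta)=H-R(\theta)$ and the attainable gain $G^*=H-R^*$.

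**Theorem 2.** *The following hold with probability tending to one.*

*(i) For every $\alpha,\tau>0$, there is $c_0(\alpha,\tau,b^*)>0$ such that every stationary point of every uncentered method has $\mathcal E(\theta)\ge c_0$.*

*(ii) There are $c,C>0$ depending only on $b^*$ such that, if $\alpha,\tau\le c$, then $G^*\ge c\,\alpha\tau^4$, while every such stationary point has*
$$G(\theta)\le C\alpha^2\tau^4 .$$
*If also $\tau^2\le\alpha$ and $m\ll\min(n,s^{-2})$, then single-step F-SAM, run as in Theorem 1, has*
$$\mathbb E[G(\hat\theta)|S]\ge(1-C\alpha)\,G^* .$$

The proof is in Appendix A6. The batch conditions hold, for example, when $m=n^{1/2}$ and $s=n^{-1/3}$. By (ii), an uncentered method with $\alpha'd$ examples can match F-SAM with $\alpha d$ examples only if $\alpha'\ge c\sqrt\alpha$. The ratio of sample sizes is unbounded as $\alpha\to0$.

**Connection to $m$-sharpness.** In the setting of (ii), SAM obtains almost all of the attainable gain when $1\ll m\ll1/s$, by Theorem 1. It obtains almost none when $m\gg1/s$. F-SAM has no transition at this scale. This agrees qualitatively with the batch-size experiment in [2].

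## 6. Conclusion

For high-dimensional classifiers on fixed features, the friendly perturbation is a leave-one-out correction, and repeating it yields the Bayes predictor. At large batch sizes the full gradient blocks this correction.

The results are asymptotic and assume a well-specified model. They do not cover feature learning, and the optimal hyperparameters depend on the model. The separation concerns the test log-loss of stationary points and arises through the bias. It makes no claim about accuracy, about refitting the bias on held-out data, or about centered noise taken from another batch.

---

# Supplementary Material

Let $X$ have rows $x_i^\top$, let $\|X\|$ be its operator norm, and put $\Sigma=\mathbb Exx^\top$. Assumption 2 gives $\mathbb Ex=0$, $\operatorname{tr}\Sigma=1$, $\Sigma\preceq(\Lambda/n)I$ and $\mathbb E\langle v,x\rangle^4\le C\|v\|^4/n^2$. By passing to subsequences, we may assume that $V$ converges.

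## A1. Auxiliary Facts

**The loss.** Since $u\ge0$ is $\beta$-smooth, $\|\nabla u\|^2\le2\beta u$. Hence $p$, $\nabla p$ and $\nabla^2p$ are bounded. For a strongly log-concave density proportional to $e^{-U}$, the Cramér–Rao and Brascamp–Lieb [20] inequalities state that
$$(\mathbb E\nabla^2U)^{-1}\preceq\operatorname{Cov}\preceq\mathbb E[(\nabla^2U)^{-1}]. \tag{3}$$
We have $\nabla^2\ell(z,y)=V^{-1}I-V^{-2}\operatorname{Cov}$, where the covariance is that of the density proportional to $p(y|t)e^{-\|t-z\|^2/2V}$. Therefore
$$0\prec\nabla^2\ell\preceq\beta_VI,\qquad \beta_V=\frac\beta{1+\beta V},\qquad \kappa\beta_V=\chi,\qquad \kappa\ge V .$$
By continuity in $(z,V)$, including at $V=0$, we have $\nabla^2\ell\succeq cI$ on each fixed bounded set. Also $\|\nabla\ell(z,y)\|\le C(1+\|z\|)$ and $c\le\mathcal I\le C$.

**Normalization.** Let $\psi(N)=\min(\kappa,r/N)$. For any values of $\kappa$ and $r$, the function $\psi$ is nonincreasing and $N\psi(N)$ is nondecreasing. It follows that
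$$|\psi(N)-\psi(N')|\,N\le\psi(N')\,|N-N'|. \tag{4}$$

**Gram matrices.** Put $\zeta=\sqrt{(m/n)\log(en/m)}$. With probability tending to one,
$$\|XX^\top-I\|\le C_0(\sqrt\Lambda+\Lambda),\qquad \max_{|\mathcal B|=m}\|X_{\mathcal B}X_{\mathcal B}^\top-I\|\le C\zeta, \tag{5}$$
where $C_0$ is absolute.

To see this, fix a unit vector $a$. The process $\|\sum_{i\le j}a_ix_i\|^2-\sum_{i\le j}a_i^2$ is a martingale. Until its absolute value reaches $t$, its increments are conditionally subgaussian with variance proxy $4a_j^2(1+t)\Lambda/n$. It therefore reaches $t$ with probability at most $2\exp(-nt^2/(8\Lambda(1+t)))$. A union bound over batches and over a $1/4$-net of size $9^m$ gives the second bound. Taking $m=n$ gives the first.

Since $\|X\|^2\le n$ always, (5) also gives $\mathbb E\|X\|^2=o(n)$. Applying (3) to the posterior and using (5) gives $\liminf V>0$.

## A2. Proof of Lemma 1

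Write $u_i=u(wx_i+b^*,y_i)$, and let $\nabla u_i$ be its gradient in the logit. The posterior $\pi$ has potential $U=\|w\|^2/2\tau^2+\sum_iu_i$. It satisfies the Poincaré inequality $\operatorname{Var}_\pi f\le\tau^2\mathbb E_\pi\|\nabla f\|^2$.

Define $\bar g_i=\mathbb E_\pi\nabla u_i$. The identity $\mathbb E_\pi\nabla U=0$ gives the formula for $\bar w$. Given $S$, the law of $w^*$ is $\pi$, and unconditionally $w^*x_i\sim N(0,\tau^2I)$. Jensen's inequality therefore bounds every moment of $\bar g_i$, $\bar z_i$ and $\omega_i$ uniformly in $n$.

**Step 1: Covariance formula.** Let $dW_t=-\nabla U(W_t)dt+\sqrt2\,dB_t$, and let $J_{t',t}$ be the Jacobian of this flow from time $t'$ to time $t$. Strong convexity gives $\|J_{t',t}\|\le e^{-(t-t')/\tau^2}$. The semigroup covariance identity [18] reads
$$\operatorname{Cov}_\pi(f,g)=\mathbb E_\pi\langle\nabla f,\mathcal Ag\rangle,\qquad \mathcal Ag(w)=\int_0^\infty\mathbb E[J_{0,t}^\top\nabla g(W_t)\,|\,W_0=w]\,dt. \tag{6}$$
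We use it only for bounded Lipschitz $f$ and for linear or quadratic $g$. By stationarity, $\|\mathcal Ag\|_{L^2(\pi)}\le\tau^2\|\nabla g\|_{L^2(\pi)}$.

Apply (6) to the posterior $\pi_{-i}$ without example $i$, with $f=e^{-u_i}$. This gives
$$\mathbb E_\pi g-\mathbb E_{\pi_{-i}}g=-\mathbb E_\pi\langle\nabla u_i,(\mathcal A_{-i}g)x_i\rangle. \tag{7}$$
Taking $g$ linear shows that $\|\bar w-\bar w_{-i}\|\le\tau^2\mathbb E_\pi\|\nabla u_i\|$. So this norm has bounded moments of every order.

**Step 2: The posterior variance concentrates.** Fix a unit $a\in\mathbb R^q$, and let
$$Q(S)=\mathbb E_\pi\|\Sigma^{1/2}(w-\bar w)^\top a\|^2 .$$
Then $\mathbb EQ=V$. In the softmax case, this holds because $\mathbb E[(w^*-\bar w)\Sigma(w^*-\bar w)^\top]$ commutes with class permutations, which act irreducibly on sum-zero logits.

With $g(w)=\|\Sigma^{1/2}(w-\bar w_{-i})^\top a\|^2$, we have
$$Q(S)-Q(S_{-i})=\big(\mathbb E_\pi g-\mathbb E_{\pi_{-i}}g\big)-\|\Sigma^{1/2}(\bar w-\bar w_{-i})^\top a\|^2 .$$
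The last term is $O(1/n)$ in $L^2$. For the first term, use (7) and Jensen's inequality to replace the posterior sample by $w^*$. Given $(w^*,x_i)$, the score $\nabla u_i$ has second moment at most $q\beta$. Moreover, $x_i$ is independent of $(w^*,S_{-i})$. Thus the first term has second moment at most
$$\frac{q\beta\Lambda}n\,\mathbb E\|\mathcal A_{-i}g(w^*)\|^2\le\frac Cn\,\mathbb E\|\nabla g(w^*)\|^2\le\frac Cn\operatorname{tr}\Sigma^2\le\frac C{n^2}.$$
The Efron–Stein inequality now gives $\mathbb E\operatorname{Var}(Q|w^*)\le C/n$.

The Fisher information matrix of $S$ about $w^*$ is at most $\beta\Lambda I$. By Cauchy–Schwarz, $\|\nabla_{w^*}\mathbb E[Q|w^*]\|^2\le\beta\Lambda\operatorname{Var}(Q|w^*)$. The Gaussian Poincaré inequality then yields $\operatorname{Var}Q\le C/n$. Hence $Q=V+o(1)$. By the deletion estimate above, this remains true after deleting one or two examples.

**Step 3: Held-out logits are Gaussian.** Let $S'$ be $S$ with at most two fixed examples deleted. Let $\pi'$ and $\bar w'$ be its posterior and posterior mean. In this step, $U$, $J$ and $\mathcal A$ refer to $\pi'$. Let $x,x'$ be independent features, independent of $(w^*,S')$. We claim that
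$$\operatorname{Law}\big((w^*-\bar w')x,\ (w^*-\bar w')x'\ \big|\ S',x,x'\big)\ \text{ is within }o(1)\text{ of }N(0,VI_{2q}) \tag{8}$$
in the bounded-Lipschitz metric.

Fix $a,a'\in\mathbb R^q$. Put $v=ax^\top+a'x'^\top$, $F(w)=\langle v,w-\bar w'\rangle$ and $\mathcal T=\langle v,\mathcal AF\rangle$. By (6), the function $\varphi(t)=\mathbb E_{\pi'}e^{itF}$ satisfies $\varphi'(t)=-t\,\mathbb E_{\pi'}[\mathcal Te^{itF}]$. With $\sigma^2=V(\|a\|^2+\|a'\|^2)$, it follows that
$$|\varphi(1)-e^{-\sigma^2/2}|\le\mathbb E_{\pi'}|\mathcal T-\sigma^2| .$$
The mean $\mathbb E_{\pi'}\mathcal T=\operatorname{Var}_{\pi'}F$ is a quadratic form in $(x,x')$. Its matrix has bounded norm and depends only on $S'$. The cross term has second moment $O(1/n)$. By Assumption 2 and Step 2, the mean is $\sigma^2+o(1)$.

It remains to bound the variance of $\mathcal T$. Differentiating the flow with respect to its starting point, in a unit direction $e$, gives
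$$\partial_e\langle v,J_{0,t}v\rangle=-\int_0^t\nabla^3U(W_{t'})\big[J_{t',t}^\top v,\ J_{0,t'}v,\ J_{0,t'}e\big]dt'.$$
By Cauchy–Schwarz, the integrand is bounded, uniformly in $e$, by
$$C\|X'\|\Big(\sum_{j\in S'}\|(J_{t',t}^\top v)x_j\|^2\,\|(J_{0,t'}v)x_j\|^2\Big)^{1/2},$$
where $X'$ is the feature matrix of $S'$.

The Jacobians are independent of $(x,x')$. For a fixed operator $J$, we have $\mathbb E_{x,x'}\|(Jv)x_j\|^4\le C\|J\|^4/n^2$. The sum therefore has expectation at most $Ce^{-2t/\tau^2}/n$. Minkowski's inequality gives $\mathbb E_{x,x'}\|\nabla\mathcal T(w)\|^2\le C\|X'\|^2/n$ for every $w$. By the Poincaré inequality, $\mathbb E\operatorname{Var}_{\pi'}\mathcal T\to0$. The conditional characteristic functions converge in probability, which proves (8).

**Step 4: Conclusion.** Part (c) is (8) with $S'=S$.

For (a), the posterior law of $wx_i+b^*$ is its law under $\pi_{-i}$, reweighted by $p(y_i|\cdot)$. By (8), the law under $\pi_{-i}$ is asymptotically $N(\omega_i,VI)$. It has bounded variance, $\omega_i$ is tight, and $p_V$ is bounded below on compact sets. Hence, in probability,
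$$\bar g_i=-\frac{\nabla p_V(y_i|\omega_i)}{p_V(y_i|\omega_i)}+o(1),\qquad \bar z_i=\omega_i+V\frac{\nabla p_V(y_i|\omega_i)}{p_V(y_i|\omega_i)}+o(1).$$
The second formula uses Gaussian integration by parts. Bounded moments and exchangeability give (a).

For (b), delete examples 1 and 2. By Step 1 and the independence of $x_j$ from $\bar w_{-j}-\bar w'$, the logit $\omega_j'=\bar w'x_j+b^*$ differs from $\omega_j$ by $O(n^{-1/2})$ in $L^2$, for $j=1,2$. Since $\langle x_1,x_2\rangle\to0$, the true logits $(w^*x_j+b^*)_{j=1,2}$ converge to two independent $N(b^*,\tau^2I)$ vectors. By (8), they equal $(\omega'_1,\omega'_2)$ plus asymptotically independent $N(0,VI_{2q})$ noise.

Dividing characteristic functions shows that $\omega_1,\omega_2$ converge to independent copies of $\Omega$. Drawing the labels shows that $(\omega_j,y_j)_{j=1,2}$ converge to independent copies of $(\Omega,Y)$. Exchangeability and a second-moment computation give (b). ∎

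## A3. Proof of Lemma 2

Work on the event (5). Put $e_k^2=\mathbb E_{\mathcal B}|\hat\delta^k-\delta^k|_{\mathcal B}^2$, so $e_0=0$. At step $k$, let $g=\nabla\ell(z+\delta^k)$ and $\hat g=\nabla\ell(z+\hat\delta^k)$. All $L^2$ norms below are over $\mathcal B$. The norm $|\hat g-g|_{\mathcal B}$ is at most $\beta e_k$ in $L^2$.

Since $\chi<1$, induction in (2) gives $\|g_i\|\le C(1+\|z_i\|)$. So $g$ has bounded empirical fourth moment on $\Theta$. The variance bound for sampling without replacement gives
$$\big\||g|_{\mathcal B}-|g|\big\|_{L^2}\le Cm^{-1/4},\qquad \Big\|\sum_{i\in\mathcal B}g_i-m\operatorname{avg}g\Big\|_{L^2}\le C\sqrt m. \tag{9}$$

The scaled gradient noise is
$$P=m(g^k_{\mathcal B}-\mathbb E_{\mathcal B}g^k_{\mathcal B})=\Big(\sum_{i\in\mathcal B}\hat g_ix_i^\top-\bar P,\ \ \sqrt s\,\Delta\Big),$$
where
$$\bar P=\frac mn\sum_i\mathbb E[\hat g_i|i\in\mathcal B]\,x_i^\top,\qquad \Delta=\sum_{i\in\mathcal B}\hat g_i-\mathbb E_{\mathcal B}\sum_{i\in\mathcal B}\hat g_i .$$
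By (5), Jensen's inequality and (9),
$$\|\bar P\|/\sqrt m\le C\sqrt{m/n}\,(1+e_k),\qquad \|\Delta\|_{L^2}\le C(\sqrt m+me_k).$$

Let $a_i=P\tilde x_i$ and $N=\|P\|/\sqrt m$. The second bound in (5) gives
$$|a-\hat g|_{\mathcal B}+\big|N-|\hat g|_{\mathcal B}\big|\le C\zeta|\hat g|_{\mathcal B}+C\|\bar P\|/\sqrt m+\big(s+\sqrt{s/m}\big)\|\Delta\|. \tag{10}$$
We have $\hat\delta^{k+1}=\psi(N)a$ and $\delta^{k+1}=\psi(|g|)g$. By (4),
$$|\hat\delta^{k+1}-\delta^{k+1}|_{\mathcal B}\le\kappa\Big(|a-g|_{\mathcal B}+\big|N-|g|\big|+\big||g|_{\mathcal B}-|g|\big|\Big).$$
Combine these bounds and use $2\sqrt s\le s\sqrt m+m^{-1/2}$. This gives $e_{k+1}\le C(1+ms)e_k+C\xi$, which proves the first claim.

Without centering, $\bar P=0$ and $\|\Delta\|\le m|\hat g|_{\mathcal B}$. The last term of (10) is then at most $(ms+\sqrt{ms})|\hat g|_{\mathcal B}$. The same induction proves the second claim. ∎

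## A4. Proof of Theorem 1

By Lemma 1 and (5), $\bar\theta\in\Theta$ with probability tending to one. Also
$$\operatorname{avg}\bar g=o(1),\qquad |\bar g|^2=\mathcal I+o(1),\qquad |z-\bar z|\le CD(\theta),$$
where $z$ is the array of training logits of $\theta$. Below, all $o(1)$ terms are uniform on $\Theta$.

**Step 1: The ascent fixed point.** The map in (2) is a $\chi$-contraction. Its fixed point $\delta^\infty(z)$ satisfies $|\delta^K(z)-\delta^\infty(z)|\le r\chi^K$. Write $\Gamma(z)=\nabla\ell(z+\delta^\infty(z))$.

Since $\kappa\ge V$ and $r=V|\bar g|+o(1)$, Lemma 1(a) shows that $\omega-\bar z$ solves the fixed-point equation at $\bar z$ up to $o(1)$. Therefore, in the norm $|\cdot|$,
$$\bar z+\delta^\infty(\bar z)=\omega+o(1),\qquad \Gamma(\bar z)=\bar g+o(1).$$

**Step 2: The mean update points toward $\bar\theta$.** Let $\mathcal F(\theta)=\mathbb E_{\mathcal B}\nabla L_{\mathcal B}(\theta+\epsilon^K_{\mathcal B})+\nu(w,0)$. The formula for $\bar w$ gives
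$$\nu\langle\bar w,w-\bar w\rangle=-\langle\bar g,z-\bar z\rangle+\langle\operatorname{avg}\bar g,\,b-b^*\rangle .$$
Together with Lemma 2 and Step 1, this yields
$$\langle\mathcal F(\theta),\theta-\bar\theta\rangle\ge\nu\|w-\bar w\|^2+\langle\Gamma(z)-\Gamma(\bar z),z-\bar z\rangle-CV\chi^KD(\theta)-o(1). \tag{11}$$

Put $\Delta g=\Gamma(z)-\Gamma(\bar z)$, $\Delta\delta=\delta^\infty(z)-\delta^\infty(\bar z)$, $\Delta\omega=z-\bar z+\Delta\delta$ and $A=\langle\Delta g,\Delta\omega\rangle$. Co-coercivity gives $|\Delta g|^2\le\beta_VA$. The projection is nonexpansive, so $|\Delta\delta|\le\kappa|\Delta g|$. Hence
$$\langle\Delta g,z-\bar z\rangle\ge(1-\chi)A .$$

For at least half of the indices, both $z_i+\delta_i^\infty(z)$ and $\bar z_i+\delta_i^\infty(\bar z)$ lie in a fixed bounded ball. On that ball $\ell$ is strongly convex, so these indices satisfy $\frac1n\sum\|\Delta\omega_i\|^2\le CA$. Now use the identity
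$$b-b^*=\Delta\omega_i-\Delta\delta_i-(w-\bar w)x_i$$
and average squared norms over these indices. We obtain $\|b-b^*\|^2\le C(A+\|w-\bar w\|^2/n)$. Inserting this into (11) and applying Young's inequality gives
$$\langle\mathcal F(\theta),\theta-\bar\theta\rangle\ge cD(\theta)^2-CV^2\chi^{2K}-o(1). \tag{12}$$

**Step 3: Stochastic descent.** By (5) and Lemma 2, the stochastic update direction has second moment $O(s+1/m)$. Since $s\ge1/n$, we have $\|\theta_0-\bar\theta\|^2=O(n)$. Expand $\|\theta_{t+1}-\bar\theta\|^2$, use nonexpansiveness of $\Pi_\Theta$, and sum over $t$:
$$\frac1T\sum_{t<T}\mathbb E\big[\langle\mathcal F(\theta_t),\theta_t-\bar\theta\rangle\,\big|\,S\big]\le O\Big(\frac n{\gamma T}+\gamma\big(s+\tfrac1m\big)\Big)=o(1). \tag{13}$$
Inequality (12) and convexity of $D^2$ give the bound on $D(\hat\theta)^2$.

**Step 4: Test loss.** Lemma 1(c), quadratic growth of $\ell$ and Cauchy–Schwarz give
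$$\mathcal E(\theta)=\mathbb E_x\operatorname{KL}\big(p_V(\cdot|z_{\bar\theta}(x))\,\big\|\,p_V(\cdot|z_\theta(x))\big)+o(1), \tag{14}$$
uniformly for $\|w\|=O(\sqrt n)$ and $\|b\|=O(1)$. As a function of $z_\theta(x)$, the divergence has value and gradient zero at $z_{\bar\theta}(x)$, and its Hessian is at most $\beta I$. So $\mathcal E(\theta)\le CD(\theta)^2+o(1)$. This proves the theorem with exact centering. The case without centering is identical, by the second claim of Lemma 2.

**Step 5: Moving averages.** Let $N$ denote deterministic bounds that are polynomial in $n$ for fixed $K$. On $\Theta$, the exactly centered gradients $g^k_{\mathcal B}(\theta)$ are bounded by $N$ and are $N$-Lipschitz. Each iteration moves $\theta$ by at most $N\gamma$.

Put $h^k_t=\mathbf m^k_t-\mathbb E_{\mathcal B}g^k_{\mathcal B}(\theta_t)$. The gradient actually computed at stage $k$ differs from $g^k_{\mathcal B}(\theta_t)$ by at most $N\sum_{j<k}\|h^j_t\|$. Unrolling the moving average splits $h_t^k$ into an initialization term, a martingale term, a drift term and these inherited errors. Hence $H_k=\frac1T\sum_t\mathbb E[\|h^k_t\|\,|S]$ satisfies
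$$H_k\le N\Big(\frac1{T(1-\lambda)}+\sqrt{1-\lambda}+\frac\gamma{1-\lambda}+\sum_{j<k}H_j\Big).$$
This is the bias–variance balance used in Theorem 1 of [2]. With $1-\lambda=\gamma^{2/3}$ and $\gamma T\ge1$, induction gives $H_k\le N\gamma^{1/3}$, after enlarging $N$. For $\gamma\le n^{-C_K}$, these errors change (13) by $o(1)$. ∎

## A5. Proof of Lemma 3

For $u_0=-\log\Phi$, the second derivative $u_0''$ lies in $(0,1)$ and is strictly decreasing [21].

Fix $\eta>0$, and suppose $\mu=\mu(\theta)\ge\eta$. The case $\mu\le-\eta$ follows by exchanging the labels. Let $g_0=(0,\sqrt s\,\mu)$. By (5),
$$\mathbb E\|\nabla L_{\mathcal B'}(\theta)-g_0\|^2\le C/m .$$
Constants in this proof may depend on $M'$.

The vector $\epsilon_0=\Pi_{\rho'}(\kappa'g_0)$ raises every logit by $t=\sqrt s\,\|\epsilon_0\|$. By (4),
$$\|\epsilon-\epsilon_0\|\le2\,\frac{\|\epsilon_0\|}{\|g_0\|}\,\|\nabla L_{\mathcal B'}(\theta)-g_0\| .$$
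A parameter change $v$ moves the batch logits by at most $(\|X\|^2/m+s)^{1/2}\|v\|\le2\sqrt s\,\|v\|$ in $|\cdot|_{\mathcal B}$. So the bias coordinate of the mean update, divided by $\sqrt s$, equals
$$\frac1n\sum_i\ell'(z_i+t,y_i)+O\Big(\frac t{\eta\sqrt{ms}}\Big).$$

Every summand is nondecreasing in $t$. By Lemma 1(b) and Markov's inequality, a constant fraction of the examples have $y_i=-1$ and $|z_i|\le C$. For these, $\ell''(z,-1)\ge c$ on all of $[z_i,\infty)$. The display is therefore at least $\eta+ct-Ct/(\eta\sqrt{ms})$. For large $n$ this is positive for every $t\ge0$, so $\theta$ is not stationary. ∎

## A6. Proof of Theorem 2

Put $\|\theta\|_*^2=\|w\|^2/d+b^2=\mathbb E_xz_\theta(x)^2$. On the sphere, $\mathbb E_xz_\theta(x)^4\le C\|\theta\|_*^4$. Since $\ell''\ge c$ on bounded intervals, truncation and Cauchy–Schwarz show that $R$ is strongly convex in $\|\cdot\|_*$ on bounded sets. The same holds for the main term of (14). By (14) and convexity, uniformly in $\theta$,
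$$\mathcal E(\theta)\ge c\min\big(1,\|\theta-\bar\theta\|_*^2\big)-o(1). \tag{15}$$

**Part (i).** By Lemma 1, $\mu(\bar\theta)=\mathbb Ef(\Omega)+o(1)$, where
$$f(\omega)=\sum_yp_V(y|\omega)\,\ell'\big(\omega-V\ell'(\omega,y),\,y\big).$$
Let $\phi$ be the standard normal density. Put $h=\phi/\Phi$, $v=V/(1+V)$, $t=\omega/\sqrt{1+V}$ and
$$\Psi(t)=\int_0^1u_0''\big(t+avh(t)\big)\,da .$$
Since $h'=-u_0''$, we have $h(t+vh(t))=h(t)(1-v\Psi(t))$. Therefore
$$f(\omega)=\frac{v\,\phi(t)}{\sqrt{1+V}}\big(\Psi(t)-\Psi(-t)\big).$$

The map $t\mapsto t+avh(t)$ is strictly increasing, so $\Psi$ is strictly decreasing. Thus $f$ is odd and strictly negative on $(0,\infty)$. The variable $\Omega$ is Gaussian with mean $b^*\ne0$, and $V$ has a positive limit. Hence $|\mu(\bar\theta)|$ stays bounded away from zero.

Finally, $|\mu(\theta)-\mu(\bar\theta)|\le C_\alpha\|\theta-\bar\theta\|_*$ by (5). Lemma 3 therefore excludes stationary points from a fixed $\|\cdot\|_*$-ball around $\bar\theta$. Inequality (15) proves (i).

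**Part (ii).** Constants now depend only on $b^*$. Assumption 2 holds with $\Lambda=\alpha$, so $\|XX^\top-I\|\le C\sqrt\alpha\le1/2$. Lemma 1 gives
$$\|\bar w\|^2/d\asymp\alpha\tau^4 .$$
This variable is uniformly integrable by Jensen's inequality. Hence $\tau^2-V=\mathbb E\|\bar w\|^2/d\le C\alpha\tau^4$ for large $n$.

Let $\theta^0$ have $w=0$ and bias $b^0=b^*\sqrt{(1+V)/(1+\tau^2)}$. Then $|b^0-b^*|\le C\alpha\tau^4$. Since $\|w^*\|^2/d\to\tau^2$, the training and test frequencies of the label $+1$ both converge to $\Phi(b^*/\sqrt{1+\tau^2})=p_V(1|b^0)$. Therefore
$$R(\theta^0)=H+o(1),\qquad \partial_bR(\theta^0)=o(1),\qquad \mu(\theta^0)=o(1).$$
By (14) and (15), $G^*=\mathcal E(\theta^0)+o(1)\asymp\alpha\tau^4$.

Let $\theta$ be a stationary point. We may assume $R(\theta)\le R(\theta^0)$, since otherwise $G(\theta)\le o(1)$. The weight and bias equations give
$$w=-\sum_ia_ix_i^\top,\qquad \sum_ia_i=0,$$
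where $n\nu'a_i$ is the mean perturbed residual of example $i$, given $i\in\mathcal B$. Put $\Delta=b-b^0$. By (15), $|a|+|\Delta|\le C\tau^2$, so Lemma 3 applies.

The training logits satisfy $z_i-b^0=\Delta-(XX^\top a)_i$. Expanding $\mu(\theta)-\mu(\theta^0)=o(1)$ to first order gives
$$\Big|\frac1n\sum_i\ell''(b^0,y_i)\,a_i\Big|\le C\big(|\Delta|+\sqrt\alpha\,|a|+|a|^2\big)+o(1).$$
Because $b^*\ne0$ and $u_0''$ is strictly decreasing, $|\ell''(b^0,1)-\ell''(b^0,-1)|\ge c$. Since $\sum_ia_i=0$, it follows that
$$|\langle a,y\rangle|\le C\big(|\Delta|+\sqrt\alpha\,|a|+|a|^2\big)+o(1). \tag{16}$$

By Lemma 1, $|\bar g-\ell'(b^0,y)|\le|\omega-b^0|+o(1)\le C\sqrt\alpha$. The function $\ell'(b^0,y)$ is affine in $y\in\{\pm1\}$. Hence
$$\frac{|\langle w,\bar w\rangle|}d=\frac{\tau^2}d\,|a^\top XX^\top\bar g|\le C\alpha\tau^2\big(|\langle a,y\rangle|+\sqrt\alpha\,|a|\big). \tag{17}$$

The derivative of $R$ at $\theta^0$ in the direction $w$ is a bounded multiple of $\mathbb E[y\,wx|S]$. By Lemma 1(c), $\mathbb E[y|x,S]$ is a Lipschitz function of $\bar wx$, up to $o(1)$. Rotation invariance therefore bounds the absolute value of this derivative by $C|\langle w,\bar w\rangle|/d+o(1)$.

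Now use strong convexity of $R$, the bound $\|w\|^2/d\ge\alpha|a|^2/2$, and (16)–(17):
$$G(\theta)\le C\alpha\tau^2\big(|\Delta|+\sqrt\alpha\,|a|+|a|^2\big)-c\big(\alpha|a|^2+\Delta^2\big)+o(1).$$
For small $\tau$, the positive $|a|^2$ term is absorbed by the negative one. Maximizing over $|a|$ and $\Delta$ gives $G(\theta)\le C\alpha^2\tau^4$.

Finally, suppose $\tau^2\le\alpha$. Theorem 1 with $K=1$ gives
$$G^*-\mathbb E[G(\hat\theta)|S]=\mathbb E[\mathcal E(\hat\theta)|S]\le C\tau^8+o(1)\le C\alpha\,G^*$$
with probability tending to one. ∎
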